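# Quadratic Lower Bounds for Generating Fenchel Cuts with Oracles for Arbitrary Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Boyd's ascent algorithm for Fenchel cuts replaces linear optimization over a subproblem by a stronger, parametric oracle. This paper bounds what such a replacement can achieve in the worst case. The subproblem is a set $F\subseteq\{0,\dots,U\}^n$ that is accessible only through an oracle, and the oracle optimizes any function whatever over $F$. The point to be separated has common denominator at most $(nU)^n$.

For 0/1 sets, deciding whether a cut exists is shown to require $\Omega(n^2)$ calls, even for randomized algorithms, while $O(n^2\log n)$ linear optimizations are known to suffice. For deterministic algorithms, matching bounds are obtained in two cases. The number of calls is $\Theta(n^2\log U)$ when $U\ge n$. It is $\Theta(n\log(1/\delta))$ for 0/1 sets when only cuts of depth at least $\delta$ must be detected, where $2^{-n}\le\delta\le n^{-4}$. In both cases linear optimization is therefore as good, up to a constant factor, as Boyd's oracle. The same holds for exact line search.

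## 1 Introduction

In 1981 Grötschel, Lovász, and Schrijver [6] showed that an algorithm for optimizing linear functions over a polyhedron can be used to solve its separation problem. Boyd [4] made this principle a working tool of integer programming. To separate a point from the convex hull of a subproblem $F$, he maximizes a concave function $v(\lambda)$, each value of which is obtained by optimizing over $F$. The resulting inequalities are called Fenchel cuts.

Boyd found subgradient methods and generalized programming too slow for this purpose. His remedy was to ask more of the subproblem. His algorithm calls an oracle for a problem named FPARAM, which determines the longest feasible step along a direction of ascent. He also suggests continuing along each direction until it ceases to ascend. It is natural to ask how far this idea can be taken. A subproblem solver might optimize ratios, accept side constraints, or maximize $v$ over a whole plane, and one might hope that some such oracle needs only about $n$ calls in dimension $n$. After all, one inequality proves that a cut exists, and $n+1$ points prove that none does.

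Earlier lower bounds do not settle the question.

- Nemirovski and Yudin [14] proved that $\Omega(n\log(1/\delta))$ subgradients are needed to minimize a general convex function to high accuracy $\delta$. Their functions do not arise from 0/1 sets, and their oracle is local.
- Bounds for linear optimization oracles such as Lan's [10] are at most linear in the dimension.
- Communication bounds for linear programming over a domain of $N$ points have order $n\log N$ bits [5]. Since an answer occupies $\log N$ bits, they yield only order $n$ calls.
- Quadratic and nearly quadratic bounds are known for oracles that return one bit per call [3, 16].

The closest result is that of Maass and Turán [13], who showed that learning a halfspace on $\{0,\dots,U\}^n$ takes $\Omega(n^2\log(U+1))$ counterexamples. Their oracle may return the least helpful violated point, so it is weaker than optimization. We know of no published quadratic bound for 0/1 sets with an optimization oracle.

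In this paper we prove such bounds for an oracle that returns whichever point of $F$ the algorithm most prefers. Section 2 defines this oracle and its extension to $r$-tuples of points, and Section 3 recalls the upper bound. Section 4 constructs the difficult subproblems. Section 5 proves the deterministic bounds, which are tight in the ranges given in the abstract. Section 6 proves a randomized bound of $\Omega(n^2\log(nU)/\log n)$, which is within a factor $O(\log n)$ of the upper bound for every $U$.

All of the results concern worst-case oracle access. The difficult 0/1 sets can be made down-closed, as knapsack sets are, but we do not claim that they can be made knapsack sets.

## 2 Fenchel Cuts and Oracles

Let $Z=\{0,\dots,U\}^n$, let $F$ be a nonempty subset of $Z$, and let $P_F$ be its convex hull. For $\hat x\in[0,U]^n$ put

$$v(\lambda)=\lambda\hat x-\max\{\lambda x: x\in F\}.$$

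A vector $\lambda$ yields a Fenchel cut when $v(\lambda)>0$. The largest value of $v$ on the Euclidean unit ball is the distance from $\hat x$ to $P_F$, which is the depth of the deepest cut.

**Problem SEP$(n,U)$:** Given $\hat x\in[0,U]^n$ with common denominator at most $(nU)^n$, and an oracle for $F$, decide whether $\hat x\in P_F$.

For $0<\delta\le1$, problem SEP$(n,U,\delta)$ is the same problem with the promise that $\hat x$ lies either in $P_F$ or at distance at least $\delta$ from it. Only oracle calls are counted, and all other computation is free.

A call to the *oracle of width $r$* solves the following problem.

**Problem RANK$(r)$:** Given any linear ordering of $Z^r$, find the first $r$-tuple that lies in $F^r$.

Width 1 amounts to optimizing an arbitrary function over $F$, with ties broken by a rule of the algorithm's choice.

**Observation 1** *Linear optimization and problem FPARAM are each solved by one call of width 1.*

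In FPARAM one is given $\bar\lambda$, the value $\bar z=v(\bar\lambda)$, a direction $d$, and an explicit domain $\Lambda$. The task is to find the largest $\theta$ for which $\bar\lambda+\theta d\in\Lambda$ and

$$\bar z+\theta\le(\bar\lambda+\theta d)(\hat x-x)\qquad\text{for all }x\in F,$$

together with a constraint that blocks the step. Each $x$ imposes its own bound on $\theta$, and it suffices to order $Z$ by this bound. If ties are broken by larger $dx$ and then lexicographically, the blocking point is extreme in $P_F$.

**Observation 2** *One call of width $k+1$ maximizes $v$ over any given polytope $\Lambda$ of dimension $k$. In particular, exact line search on a segment has width 2.*

To see this, for a set or tuple $X$ let $\omega(X)$ be the lexicographically largest $(z,\lambda)$ with $\lambda\in\Lambda$ and $z\le\lambda(\hat x-x)$ for all $x\in X$. Tuples from $F$ have $\omega(X)\ge\omega(F)$. The points of $\mathbb R\times\Lambda$ that are lexicographically larger than $\omega(F)$ form a convex set, and this set misses the intersection of the halfspaces defined by $F$. By Helly's theorem in dimension $k+1$, it misses the intersection of at most $k+1$ of them. Ordering tuples by increasing $\omega$ therefore yields $\omega(F)$.

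**Observation 3** *One call of width $r$ can replace $r$ consecutive calls of width 1 made by a deterministic algorithm.*

Here the tuples are ordered lexicographically. The ordering used for each entry is the one the algorithm would submit after receiving the preceding entries.

The lower bounds use only the following property of the oracle.

**Observation 4** *If $F\subseteq F'$ and the answer to a query for $F'$ lies in $F^r$, then it is also the answer for $F$.*

## 3 Generating Fenchel Cuts by Linear Optimization

The benchmark for stronger oracles is the center of gravity method of Levin [11] and Newman [15]. The next theorem is standard (compare [13]), and we include its proof to fix the parameters. We use Grünbaum's theorem [7]: a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

**Theorem 1** *A deterministic algorithm using only linear optimization solves SEP$(n,U,\delta)$ in $O(n\log(2nU/\delta))$ calls and SEP$(n,U)$ in $O(n^2\log(2nU))$ calls. It produces a Fenchel cut when $\hat x\notin P_F$.*

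**Proof.** Start with $C=[-1,1]^n$. Let $\bar\lambda$ be the centroid of $C$, and let $x$ maximize $\bar\lambda x$ over $F$. Stop if $v(\bar\lambda)>0$ or $x=\hat x$. Otherwise intersect $C$ with the halfspace $\lambda(\hat x-x)\ge\bar\lambda(\hat x-x)$ and repeat. No vector with $v(\lambda)>0$ is removed.

Suppose $\hat x$ is at distance at least $\delta$ from $P_F$. Some vector of norm $1/2$ then has value at least $\delta/2$. Since $v$ has Lipschitz constant $U\sqrt n$, it is positive on an open cube of side $\delta/(nU)$ inside $[-1,1]^n$. After $t$ unsuccessful calls we must therefore have

$$(1-1/e)^t\,2^n\ge(\delta/nU)^n,$$

so $t\le3n\ln(2nU/\delta)$. If this number is exceeded, the algorithm reports $\hat x\in P_F$.

By Cramer's rule, $P_F$ is described by integral inequalities whose left sides have coefficients at most $(nU)^n$ in absolute value. In SEP$(n,U)$ a violated inequality is violated by at least $(nU)^{-n}$. Hence we may take $\delta=(nU)^{-2n}/\sqrt n$. $\square$

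By Observation 3, an oracle of width $r\le n$ reduces both bounds by a factor of order $r$.

## 4 A Family of Subproblem Polyhedra

We now construct pairs of sets that differ in one point, with $\hat x$ in the convex hull of only one of them. The points are divided among $m$ owners, and each point records a path in a binary tree of depth $J$. A convex combination equal to $\hat x$ must use every owner and must follow one hidden path. Later sections show that each step of this path costs order $m$ calls.

Hiding a path in a tree is familiar from mistake bounds in learning [12, 13], and nested constructions for linear programming appear in [2]. The gain of a factor $m$ from $m$ components is in the spirit of lower bounds for finite sums [17].

Fix an even integer $\kappa\ge2$, a multiple $m$ of $\kappa$, and $J\ge1$. A *letter* is a pair $(s,\mu)$ with *sign* $s\in\{-1,1\}$ and *multiplier* $\mu\in\{1,1-\kappa\}$. A *word* consists of an *owner* $i\in\{1,\dots,m\}$ and letters $(s_1,\mu_1),\dots,(s_J,\mu_J)$.

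A *key* $K$ consists of signs $\sigma_1,\dots,\sigma_J$ and sets $G_1,\dots,G_J$, each containing $m/\kappa$ owners. It defines $J$ rules.

> A word is *subject to rule $j$* if its owner is in $G_j$ and $s_k=\sigma_k$ for all $k<j$. Rule $j$ requires the $j$th letter of every such word to be $(\sigma_j,1-\kappa)$.

Let $W_j$ be the set of words that violate none of the first $j$ rules. Then $W_0\supseteq W_1\supseteq\dots\supseteq W_J$.

The *principal word* $w^i$ has owner $i$ and signs $\sigma_1,\dots,\sigma_J$. Its $j$th multiplier is $1-\kappa$ if $i\in G_j$ and is $1$ otherwise. It lies in $W_J$. Let $g$ be the least element of $G_J$, and put

$$W^+=W_J,\qquad W^-=W_J\setminus\{w^g\}.$$

Note that $w^g$ is subject to rule $J$.

**Observation 5** *(a) For each $j$, the $j$th multipliers of $w^1,\dots,w^m$ sum to zero. (b) If $w\in W^+$ has owner $i$ and first differs from $w^i$ in letter $j$, then the $j$th letter of $w^i$ is $(\sigma_j,1)$.*

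The sum in (a) is $m-\kappa|G_j|$. In (b), if $i$ were in $G_j$, both words would be subject to rule $j$ and would have the same $j$th letter.

To turn words into points, write $J=hL$ and divide each word into $h$ consecutive blocks of $L$ letters. Number the letters of a block from $1$ to $L$, and put

$$B=12\kappa,\qquad \rho_l=3^{L-l},\qquad c_l(s)=\tfrac23\sum_{k<l}\rho_ks_k .$$

Each $c_l(s)$ is an even integer, $c_1(s)=0$, and

$$|c_{l'}(s)-c_l(s)|\le\rho_l-\rho_{l'}\qquad(l\le l').\tag{1}$$

The block is represented by the vector

$$\sum_{l=1}^L\mu_lB^{L-l}\,\bigl(\rho_l-s_lc_l(s),\ s_l\bigr)\in\mathbb Z^2.\tag{2}$$

Both entries are odd, since only the term $l=L$ has odd entries. By (1), both are bounded in absolute value by the odd integer

$$M=(\kappa-1)\,3^{L-1}\,\frac{B^L-1}{B-1}\ \le\ \frac{(36\kappa)^L}{36}.$$

Let $y(w)\in\mathbb Z^{2h}$ list the vectors of the $h$ blocks. For a word with owner $i$ define

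$$x(w)=\Bigl(e_i,\ \tfrac12\bigl(y(w)+M\mathbf 1\bigr)\Bigr),\qquad\text{and let}\qquad \hat x=\Bigl(\tfrac1m\mathbf 1,\ \tfrac M2\mathbf 1\Bigr).$$

For any $n\ge m+2h$, append zeros to obtain vectors of length $n$. The sets $F^\pm=x(W^\pm)$ lie in $\{0,\dots,M\}^n$. The point $\hat x$ has denominator $m$ and does not depend on the key.

The case $\kappa=2$, $L=1$ shows the idea. Here $M=1$, so the points are 0/1 vectors, and the four letters correspond to the corners $\mu(1,s)$ of a square. Rule 1 confines half of the owners to one corner. For the average to be the center, all other owners must take the opposite corner. These two corners have the same sign $\sigma_1$, so rule 2 now takes effect, and the argument repeats.

**Theorem 2** *For every key, $\hat x\in P_{F^+}$, and the distance from $\hat x$ to $P_{F^-}$ is at least $n^{-2}(36\kappa)^{-J}$.*

**Proof.** The principal words all have the same signs. Observation 5(a) and (2) therefore give $\sum_iy(w^i)=0$, so $\hat x$ is the average of the points $x(w^i)$.

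For the second statement, first consider one block, and number its key signs $\sigma_1,\dots,\sigma_L$. Put $\tau=c_L(\sigma)+\sigma_L$. By (1), $|\tau-c_l(\sigma)|\le\rho_l$ for every $l$. For $l<L$ we have $c_{l+1}(\sigma)=c_l(\sigma)+\frac23\rho_l\sigma_l$ and $\rho_{l+1}=\rho_l/3$. Hence

$$\tfrac13\rho_l\le\sigma_l\bigl(\tau-c_l(\sigma)\bigr)\le\rho_l,\tag{3}$$

and (3) is immediate for $l=L$.

The *value* of a word in this block is the inner product of $(1,\tau)$ with (2). It is the integer

$$\sum_l\mu_lB^{L-l}\phi_l,\qquad \phi_l=\rho_l+s_l\bigl(\tau-c_l(s)\bigr).$$

If $s$ agrees with $\sigma$ before position $l$, then (1) and (3) give

$$|\phi_{l'}|\le\rho_{l'}+\rho_l+(\rho_l-\rho_{l'})=2\rho_l\qquad(l'\ge l).\tag{4}$$

Taking $l=1$ shows that every word has value between $-2M$ and $2M$.

Let $w\in W^+$ have owner $i$, and suppose it first differs from $w^i$ at position $l$ of this block. Write $R=\rho_lB^{L-l}$. By Observation 5(b) and (3), term $l$ of $w^i$ is at least $\frac43R$. For $w$ there are two cases. If $s_l=\sigma_l$, then $\mu_l=1-\kappa$ and term $l$ is negative. If $s_l=-\sigma_l$, then $0\le\phi_l\le\frac23\rho_l$ and term $l$ is at most $\frac23R$.

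The earlier terms of the two words agree. By (4), the later terms of either word have total absolute value at most $2(\kappa-1)R/(B-1)<R/6$. Thus $w^i$ has strictly larger value than $w$ in this block, and by integrality the difference is at least 1.

Now let $Q=4M+1$, and let $\eta\in\mathbb Z^{2h}$ have entries $Q^{h-b}(1,\tau_b)$ in block $b$, where $\tau_b$ is the number $\tau$ for that block. The blocks after $b$ contribute at most $4M(1+Q+\dots+Q^{h-b-1})=Q^{h-b}-1$ to the difference between two words. Consequently

$$\eta\,y(w)\le\eta\,y(w^i)-1\quad\text{for every }w\in W^+\setminus\{w^i\}\text{ with owner }i.\tag{5}$$

Similarly $|\eta\,y(w)|\le(Q^h-1)/2$ for all words. The entries of $\eta$ are at most $Q^h/4$ in absolute value, because $|\tau_b|\le\rho_1\le M$.

Put $a_i=\eta\,y(w^i)$ for $i\ne g$ and $a_g=\eta\,y(w^g)-1$. Consider the affine function

$$\psi(u,z)=\eta(2z-M\mathbf 1)-\sum_ia_iu_i .$$

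By (5) it is nonpositive on $F^-$, while $\psi(\hat x)=-\frac1m\sum_ia_i=\frac1m$. Every entry of its gradient is at most $Q^h$ in absolute value. The distance is therefore at least $1/(m\sqrt n\,Q^h)$. Since $Q\le5M\le(36\kappa)^L$, the theorem follows. $\square$

A query orders tuples of points, and hence tuples of words, with any ties broken in a fixed way. We may therefore speak of the oracle as reporting words.

## 5 Lower Bounds for Deterministic Algorithms

In this section $\kappa=2$, $m$ is divisible by 4, and $r\le m/4$. The procedure in Figure 1 answers queries while choosing the key. It is a resisting oracle in the sense of [14]. In stage $j$, a reported word is called *live* if its first $j-1$ signs are $\sigma_1,\dots,\sigma_{j-1}$.

> **Step 1: Initialize.** Set $j=1$.
>
> **Step 2:** Answer each of the next $\lfloor m/4r\rfloor$ queries, or as many as the algorithm makes, with the first tuple in $W_{j-1}^{\,r}$.
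>
> **Step 3:** Let $G_j$ consist of $m/2$ owners that own no live word. Let $\sigma_j$ be a sign that occurs in position $j$ in at most half of the live words. If $j<J$, increase $j$ by one and go to Step 2.

*Figure 1: Procedure for Choosing the Key*

**Theorem 3** *For every deterministic algorithm making at most $J\lfloor m/4r\rfloor$ calls of width $r$, there is a key for which it receives the same answers from $F^+$ and from $F^-$.*

**Proof.** We claim that at most $m/4$ words are live when a stage begins. This is true in stage 1. Step 2 reports at most $m/4$ further words, so at most $m/2$ are live in Step 3, and $G_j$ can be chosen. The choice of $\sigma_j$ leaves at most $m/4$ live words for the next stage.

No word reported in stages $1,\dots,j$ is subject to rule $j$, since such a word would be live in stage $j$ and have its owner in $G_j$. Words reported later lie in $W_j$. Thus every reported word lies in $W_J$, and none is subject to rule $J$. All reported words therefore lie in $W^-$.

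Each answer was computed for a set $W_{j-1}\supseteq W^+\supseteq W^-$. By Observation 4 it is correct for both $F^+$ and $F^-$. $\square$

**Theorem 4** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$, all $U\ge1$, all $r\le cn$, and all $0<\delta\le n^{-4}$. Every deterministic algorithm for SEP$(n,U,\delta)$ with an oracle of width $r$ makes, in the worst case, at least*

$$\frac{cn}{r}\,\min\bigl\{\log(1/\delta),\ n\log(U+1)\bigr\}$$

*calls.*

**Proof.** Take $m=4\lfloor n/8\rfloor$, and put

$$J_0=\lfloor\tfrac12\log_{72}(1/\delta)\rfloor,\qquad L_0=\max\{1,\lfloor\log_{72}U\rfloor\},$$

$$L=\min\{L_0,J_0\},\qquad h=\min\{\lfloor n/4\rfloor,\lfloor J_0/L\rfloor\}.$$

These are positive for large $n$, and $m+2h\le n$. If $L=1$ then $M=1$, and otherwise $M\le72^L\le U$. Thus $F^\pm\subseteq Z$. Moreover $J=hL$ satisfies

$$\tfrac12\min\{J_0,\lfloor n/4\rfloor L_0\}\le J\le J_0.$$

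The distance in Theorem 2 is at least $n^{-2}\sqrt\delta\ge\delta$. Both sets therefore satisfy the promise, and they require different outputs. By Theorem 3, more than $J\lfloor m/4r\rfloor\ge mJ/8r$ calls are needed. $\square$

Theorem 1 and Observation 3 supply the matching upper bounds.

**Corollary 1** *For large $n$ and $r\le cn$, the deterministic complexity with an oracle of width $r$ is*

*(a) $\Theta(n^2\log U/r)$ for SEP$(n,U)$ when $U\ge n$;*

*(b) $\Theta(n\log(1/\delta)/r)$ for SEP$(n,1,\delta)$ when $2^{-n}\le\delta\le n^{-4}$.*

In these ranges FPARAM and exact line search save at most a constant factor over linear optimization.

Boyd's computation ends by proving that $\hat x$ lies in every one of several subproblem polyhedra. If there are $\ell$ of these, each with its own oracle, the bound of Theorem 4 is multiplied by $\ell$. Indeed, run Figure 1 separately for each oracle, and answer according to $F^+$ once its key is complete. If some oracle receives at most $J\lfloor m/4r\rfloor$ calls, its set can be replaced by $F^-$ without changing any answer.

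## 6 Lower Bounds for Randomized Algorithms

When $\kappa=2$ a rule applies to half of the owners, so random sampling finds it quickly. We now take $\kappa=m$, so that $G_j=\{g_j\}$ is a single owner.

We also allow a fixed set of *auxiliary points*, independent of the key. They are treated as additional words that are subject to no rule and belong to all of the sets $W_j$ and $W^\pm$. The next theorem holds for any assignment of points to words that is independent of the key.

**Theorem 5** *Let $r\le m/64$ and $T\le mJ/64r$. Choose all of the $\sigma_j$ and $g_j$ independently and uniformly. With probability at least $1-(5/6)^J$, a deterministic algorithm making at most $T$ calls of width $r$ receives the same answers from $W^+$ and from $W^-$.*

**Proof.** Let $K_j$ denote the first $j$ pairs $(\sigma_k,g_k)$. These determine $W_j$. We answer the queries while maintaining an index $j$, initially 0.

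A *trial* for a query computes the first tuple in $W_j^{\,r}$. If none of its words is subject to a rule with index greater than $j$, the tuple is given as the answer. Otherwise we *jump*: we replace $j$ by the largest index of a rule to which one of these words is subject. We then halt if $j=J$, and otherwise make another trial for the same query.

Whenever an answer is given we have $j<J$. Its words then lie in $W_J$ and are not subject to rule $J$, so they lie in $W^-$. By Observation 4 the answer is correct for both sets. It remains to bound the probability of reaching $j=J$.

There are at most $T+J$ trials. Number the positions in their tuples consecutively. There are at most

$$N=r(T+J)\le mJ/32$$

positions. A run that reaches $J$ has a *record* $(t_1,j_1),\dots,(t_\nu,j_\nu)$, where the word in position $t_k$ caused a jump to $j_k$. Here $t_1<\dots<t_\nu\le N$ and $0=j_0<j_1<\dots<j_\nu=J$.

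Fix a possible record. Consider the modified run that jumps exactly when and where this record prescribes, without testing any word. Let $\omega_k$ be the word in position $t_k$ of this run, left undefined if the run does not get that far. Up to that position the modified run uses only $W_{j_0},\dots,W_{j_{k-1}}$. Hence $\omega_k$ is a function of $K_{j_{k-1}}$.

Let $E_k$ be the event that $\omega_k$ is defined and is subject to rule $j_k$. This event is determined by $K_{j_k}$. It requires $g_{j_k}$ to be the owner of $\omega_k$. It also requires the key signs with indices strictly between $j_{k-1}$ and $j_k$ to match those of $\omega_k$. Therefore

$$\Pr[E_k\mid K_{j_{k-1}}]\le\frac1m\,2^{-(j_k-j_{k-1}-1)}.$$

If the actual run has the given record, then all of $E_1,\dots,E_\nu$ occur. Conditioning successively, this has probability at most $(2/m)^\nu2^{-J}$.

There are at most $N^\nu J^\nu/(\nu!)^2$ records of length $\nu$, and $2NJ/m\le(J/4)^2$. The probability of reaching $J$ is thus at most

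$$2^{-J}\sum_{\nu\ge1}\left(\frac{(J/4)^\nu}{\nu!}\right)^2\le2^{-J}e^{J/2}\le(5/6)^J.\qquad\square$$

With $\kappa=m$ the points of Section 4 are no longer 0/1 vectors. Expanding each multiplier in binary would cost a factor $\log m$ in the dimension. We avoid this loss by using a Hadamard matrix to multiply $m$ numbers by $m$ at once. The idea of using Hadamard matrices to obtain large coefficients from few binary variables is due to Håstad [8] and Alon and Vũ [1].

**Theorem 6** *Let $m\ge2$ be a power of two, $\kappa=m$, and $J=m/2$. There are points $x(w)\in\{0,1\}^{6m}$, a set $A\subseteq\{0,1\}^{6m}$, and a point $\hat x$ with denominator $16m^4$, all independent of the key, such that*

$$\hat x\in\operatorname{conv}\bigl(A\cup x(W^+)\bigr),\qquad \hat x\notin\operatorname{conv}\bigl(A\cup x(W^-)\bigr)$$

*for every key.*

**Proof.** Let $H$ be an $m\times m$ matrix with entries $\pm1$ and $H^TH=mI$. Write a point as $(u,p,p',q,t,t')$, each part having length $m$, and define

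$$\pi(u,p,p',q,t,t')=p-p'-mq+H^T(t-t').$$

Index the coordinates of $p$, $p'$, and $q$ by the $m$ pairs $(j,s)$ with $1\le j\le J$ and $s=\pm1$. For a word with owner $i$, let $x(w)$ have

$$u=e_i,\qquad p=\sum_je_{(j,s_j)},\qquad q=\sum_{j:\ \mu_j=1-m}e_{(j,s_j)},$$

with the other parts zero. Then

$$\pi(x(w))=\sum_j\mu_je_{(j,s_j)}.\tag{6}$$

The set $A$ consists of the origin and four points for each $k=1,\dots,m$. Unlisted parts are zero, and $a^+,a^-$ denote the positive and negative parts of a vector $a=a^+-a^-$.

1. $q=e_k$, $t=(He_k)^+$, $t'=(He_k)^-$.
2. $t=t'=e_k$.
3. $t=e_k$, $p=(H^Te_k)^-$, $p'=(H^Te_k)^+$.
4. $p=p'=e_k$.

Each is a 0/1 vector with $u=0$ and $\pi=0$. Let $x^0=(\frac1m\mathbf 1,0,0,0,0,0)$ and $\varepsilon=1/(16m^3)$, and put

$$\hat x=\varepsilon x^0+\frac1{16m}\sum_{a\in A}a.$$

Let $\bar x$ be the average of the points $x(w^i)$. By (6) and Observation 5(a), the vector $\bar x-x^0$ has $u=0$ and $\pi=0$. Its $q$ entries lie in $[0,1]$, and its parts $p',t,t'$ vanish.

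Subtract multiples of the points of types 1, 2, 3, and 4, in that order, to clear the parts $q$, $t'$, $t$, and $p'$. The coefficients used are at most $1$, $m$, $m$, and $m^2$ in absolute value, respectively. The remainder has only a $p$ part and satisfies $\pi=0$, so it is zero. Thus $\bar x-x^0=\sum_{a\ne0}\gamma_aa$ with $|\gamma_a|\le m^2$, and

$$\hat x=\varepsilon\bar x+\sum_{a\ne0}\Bigl(\frac1{16m}-\varepsilon\gamma_a\Bigr)a .$$

The $4m$ coefficients in the sum lie in $[0,1/(8m)]$. Giving the unused weight to the origin proves the first statement.

Suppose the second statement fails, and let $\alpha_w$ be the weights of the points $x(w)$ in a convex combination equal to $\hat x$. Applying $u$ and $\pi$ eliminates the auxiliary points. It shows that each owner has total weight $\varepsilon/m$ and that $\sum_w\alpha_w\pi(x(w))=0$.

For $L=1$, block $j$ of the vector $y(w)$ of Section 4 is $\mu_j(1,s_j)$. By (6), $y(w)$ is then a fixed linear function of $\pi(x(w))$, so $\sum_w\alpha_wy(w)=0$. The weights $\alpha_w/\varepsilon$ therefore express the point $\hat x$ of Section 4 as a convex combination of its set $F^-$. This contradicts Theorem 2. $\square$

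**Theorem 7** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$, all $U\ge1$, and all $r\le cn$. Every randomized algorithm that solves SEP$(n,U)$ with probability at least $2/3$ on each instance, using an oracle of width $r$, makes in the worst case at least*

$$\frac{cn^2}{r}\cdot\frac{\log(nU)}{\log n}$$

*calls. In particular, $\Omega(n^2/r)$ calls are needed for 0/1 sets.*

**Proof.** If $U<36n$, use Theorem 6 with the largest power of two $m\le n/6$, and append zero coordinates. Then $mJ\ge n^2/288$, while $\log(nU)/\log n$ is bounded.

If $U\ge36n$, use Section 4 with

$$\kappa=m=2\lfloor n/4\rfloor,\qquad h=\lfloor n/4\rfloor,\qquad L=\lfloor\log U/\log(36n)\rfloor .$$

Then $M\le(36m)^L\le U$. In both cases $mJ=\Omega(n^2\log(nU)/\log n)$, and the two sets associated with a key require different outputs.

Suppose an algorithm makes at most $mJ/64r$ calls. Choose the key uniformly, and then choose one of its two sets by a fair coin. For every setting of the algorithm's random bits, Theorem 5 shows that it errs with probability at least $\frac12(1-(5/6)^J)$. This exceeds $1/3$ when $J\ge7$. The error probability therefore exceeds $1/3$ on some fixed instance. $\square$

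Boyd simplifies the domain of $v$ by using the fact that knapsack sets are down-closed. This property does not affect the lower bounds.

**Corollary 2** *For $U=1$, Theorems 4 and 7 remain true, with a smaller constant, when $F$ is required to be down-closed.*

**Proof.** Given $F\subseteq\{0,1\}^n$, let $F'\subseteq\{0,1\}^{2n}$ consist of all vectors lying below $(x,\mathbf 1-x)$ for some $x\in F$. Let $\hat x'=(\hat x,\mathbf 1-\hat x)$. If $\hat x\in P_F$, then $\hat x'\in P_{F'}$.

Conversely, any $(a,b)\in P_{F'}$ lies below $(x,\mathbf 1-x)$ for some $x\in P_F$. For each $k$ we then have

$$|\hat x_k-x_k|\le\max\{|\hat x_k-a_k|,\ |1-\hat x_k-b_k|\}.$$

So $\hat x'$ is at least as far from $P_{F'}$ as $\hat x$ is from $P_F$.

A query for $F'$ can be answered by one query for $F$. Rank each tuple $(x^1,\dots,x^r)$ by the earliest tuple lying entrywise below $\bigl((x^1,\mathbf 1-x^1),\dots,(x^r,\mathbf 1-x^r)\bigr)$, and report that earliest tuple for the one returned. $\square$

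## 7 Conclusions

Quadratic lower bounds have been proved for generating Fenchel cuts with an oracle that optimizes arbitrary functions over the subproblem. For deterministic algorithms, in the ranges of Corollary 1, a call that selects $r$ points is worth only $O(r)$ linear optimizations in the worst case. Since $-v$ is the Lagrangian function obtained by relaxing the constraints $x=\hat x$, the bounds also apply to Lagrangian duals, for which Boyd proposed the same oracle. They leave room for the practical gains he observed, but any general improvement beyond them must use more about the subproblem than these oracles reveal.

Three questions remain open. First, the exact problem for 0/1 sets lies between $\Omega(n^2)$ and $O(n^2\log n)$ calls, and the same factor $\log n$ separates the randomized bounds for every $U$. Second, an oracle that reports the entire function $\theta\mapsto v(\lambda+\theta d)$ in one call, however many breakpoints it has, is not of bounded width and is not covered here. Third, we have not determined how many calls are needed when $F$ is promised to be defined by a single knapsack constraint.
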